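# Exact convergence conditions and error probabilities for online gradient descent in reproducing kernel Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study regularized online gradient descent in a reproducing kernel Hilbert space (RKHS). The loss is convex and need not be differentiable. The step sizes vanish and are not summable, and they need not be monotone. We find a necessary and sufficient condition for almost sure convergence in the RKHS norm on each individual learning problem: the local density of the large steps must not exceed the fraction of corrupted data that the regularized minimizer withstands without moving. We also give matching upper and lower bounds for the distribution of the last iterate. They identify the almost sure cluster set of the algorithm and, for polynomially decaying step sizes, give a full large deviation principle in the RKHS norm.

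**Keywords and Phrases:** Online learning, reproducing kernel Hilbert space, nonsmooth loss, almost sure convergence, breakdown point, large deviations.

**AMS Subject Classification Numbers:** 68Q32, 62L20, 60F15, 60F10.

## 1 Introduction

Let $X$ be a compact metric space, $Y$ a bounded Borel subset of $\mathbb R$, and $\rho$ a probability measure on $Z=X\times Y$. A learner receives independent examples $z_t=(x_t,y_t)$ with law $\rho$, one at a time. Given a Borel loss $V:Y\times\mathbb R\to[0,\infty)$ that is convex in its second argument, the learner seeks a function with small generalization error $\mathcal E(f)=\int_ZV(y,f(x))\,d\rho$.

The search takes place in the RKHS $\mathcal H_K$ of a nonzero Mercer kernel $K$ on $X$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for its norm and inner product, and put $K_x=K(x,\cdot)$ and $\kappa=\sup_x\|K_x\|$. The space is separable, $x\mapsto K_x$ is continuous, and $f(x)=\langle f,K_x\rangle$. For a fixed $\lambda>0$ and a probability measure $\nu$ on $Z$, set
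$$\mathcal V_\lambda(z,f)=V(y,f(x))+\frac\lambda2\|f\|^2,\qquad Q_\nu(f)=\int_Z\mathcal V_\lambda(z,f)\,d\nu(z).$$
The target is the unique minimizer $f_\lambda$ of $Q_\rho$. With $V_2'$ denoting the left derivative of $V$ in its second argument, the online algorithm is
$$f_1=0,\qquad f_{t+1}=f_t-\eta_t\,\partial\mathcal V_\lambda(z_t,f_t),\qquad \partial\mathcal V_\lambda(z,f)=V_2'(y,f(x))K_x+\lambda f.\tag{1.1}$$
Throughout, the step sizes are deterministic and satisfy
$$\eta_t>0,\qquad \eta_t\to0,\qquad \sum_t\eta_t=\infty.\tag{1.2}$$

Pontil, Ying and Zhou [18] proved that $\|f_t-f_\lambda\|\to0$ in probability under (1.2), for a class of admissible losses and steps below an explicit bound. They obtained almost sure convergence when, in addition, the loss is differentiable and $\sum_t\eta_t^2<\infty$.

We replace both theorems by exact statements. Our main result is that
$$f_t\to f_\lambda\ \text{ almost surely}\quad\Longleftrightarrow\quad d_\eta\le b_\lambda .$$
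Here $d_\eta\in[0,1]$ depends only on the step sizes, and $b_\lambda\in[0,1]$ depends only on $V$, $K$, $\rho$ and $\lambda$. For differentiable losses $b_\lambda$ is $0$ or $1$. For the absolute loss it takes every intermediate value. Nonsmooth problems therefore have a continuum of different convergence conditions, and no condition on the steps alone describes them all. Our second result determines the probability that $f_T$ lies in a given set, up to a factor independent of $T$ and an arbitrarily small enlargement of the set.

Section 2 states these results and compares them with earlier work. Section 3 proves them. Section 4 derives exact exponential error rates and treats two examples.

## 2 Main results

We first fix the assumptions and define the two numbers in the criterion.

### 2.1 Learning sequence, loss functions and step sizes

It is useful to let the algorithm read distributions in place of examples. A sequence $\boldsymbol\nu=(\nu_t)$ of probability measures on $Z$ *drives* the deterministic recursion
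$$g_1^{\boldsymbol\nu}=0,\qquad g_{t+1}^{\boldsymbol\nu}=g_t^{\boldsymbol\nu}-\eta_t\int_Z\partial\mathcal V_\lambda(z,g_t^{\boldsymbol\nu})\,d\nu_t(z).\tag{2.1}$$
The point masses $\nu_t=\delta_{z_t}$ drive the learning sequence (1.1).

**Definition 1.** The loss is *locally bounded* if $\sup_yV(y,s)<\infty$ for each $s\in\mathbb R$. The step sizes are *stable* if $\sup_{\boldsymbol\nu,t}\|g_t^{\boldsymbol\nu}\|<\infty$.

For a locally bounded loss, convexity shows that
$$V_0=\sup_yV(y,0)\qquad\text{and}\qquad L(r)=\sup\{|V_2'(y,s)|:y\in Y,\ |s|\le r\}$$
are finite.

For comparison, [18] assumes that $V_0$ and $L(0)$ are finite and that $V$ is *$\alpha$-admissible* for some $\alpha\in[0,1]$, meaning that $|V_2'(y,s)-V_2'(y,0)|\le M|s|^\alpha$. For $\alpha<1$ this is required for all $s$. For $\alpha=1$ it is required, for each $\lambda>0$, on $|s|\le2\kappa^2L(0)/\lambda$ with a constant $M=M_1(\lambda)$. Such losses are locally bounded, except possibly in the trivial case $L(0)=0$, where $f_t=f_\lambda=0$.

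**Proposition 1.** *Let $V$ be locally bounded. Step sizes satisfying (1.2) are stable in each of the following cases.*

*(a) $L(r)=O(r)$ as $r\to\infty$.*

*(b) $\eta_t(\kappa^2L(\kappa R_0)+2\lambda)\le2$ for all $t$, where $R_0=\max\{1/\kappa,\sqrt{(4V_0+2L(1))/\lambda}\}$.*

*(c) $V$ is $1$-admissible and $\eta_t(\kappa^2M_1(\lambda)+\lambda)\le1$ for all $t$.*

Cases (a) and (c) contain the setting of [18]. Case (a) covers the hinge, logistic, $\varepsilon$-insensitive and least squares losses with no bound on the steps. Case (b) allows any growth of the loss.

The first number in our criterion measures the robustness of $f_\lambda$.

**Definition 2.** The *breakdown point* $b_\lambda$ is the largest $p\in[0,1]$ such that, for $\rho$-almost every $z$, the function $f_\lambda$ minimizes $(1-p)Q_\rho+p\,\mathcal V_\lambda(z,\cdot)$.

The inequalities expressing minimality are affine in $p$ and hold at $p=0$. Hence the values of $p$ with this property form a closed interval $[0,b_\lambda]$.

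The second number measures how densely large steps occur, with time counted by $\tau_t=\sum_{j<t}\eta_j$. For $A\subset\mathbb N$ let $m(A)=\sum_{t\in A}\eta_t$ be its *mass*. Define *windows* and the *upper local density* by
$$N(s,h)=\{t:s\le\tau_t<s+h\},\qquad \operatorname{dens}(A)=\sup_{h>0}\ \limsup_{s\to\infty}\frac{m(A\cap N(s,h))}h .$$
By (1.2), $m(N(s,h))\to h$ as $s\to\infty$, so $\operatorname{dens}(A)\in[0,1]$.

**Definition 3.** A set $S\subset\mathbb N$ is *light* if $\sum_{t\in S}e^{-c/\eta_t}<\infty$ for every $c>0$. The *density of large steps* is
$$d_\eta=\inf\{\operatorname{dens}(\mathbb N\setminus S):S\text{ is light}\}.$$

This number can be computed by a series test. Let $n_k(p,h)$ be the least cardinality of a subset of $N(kh,h)$ with mass at least $ph$, or $\infty$ if there is no such subset.

**Proposition 2.** *Assume (1.2).*

*(a) Let $0<p<1$ and $c>0$. If $p<d_\eta$, then $\sum_ke^{-c\,n_k(p,h)}=\infty$ for some $h>0$. If $p>d_\eta$, this series converges for every $h>0$.*

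*(b) For nonincreasing steps, $d_\eta=0$ if $\eta_t\log t\to0$, and $d_\eta=1$ otherwise.*

*(c) Let $0<p<1$, $u>0$ and $u_j=u/\log(j+1)$. Suppose the steps come in cycles, and cycle $j$ consists of one step of size $pu_j$ followed by $j$ steps of size $(1-p)u_j/j$. Then $d_\eta=p$.*

Both propositions are proved in the appendix.

### 2.2 Convergence results and error probabilities

From now on, **$V$ is locally bounded and the step sizes are stable and satisfy (1.2).**

**Theorem 1.** *If $d_\eta\le b_\lambda$, then $\|f_t-f_\lambda\|\to0$ almost surely. If $d_\eta>b_\lambda$, then almost surely the sequence $(f_t)$ has no limit in $\mathcal H_K$.*

Three special cases show how the criterion relates to familiar conditions.

1. If $\sum_t\eta_t^r<\infty$ for some $r>0$, or if $\eta_t\log t\to0$, then $\mathbb N$ is light and $d_\eta=0$. The algorithm converges almost surely for every loss. This contains Theorem 2 of [18].
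2. If the steps are nonincreasing and $b_\lambda<1$, almost sure convergence is equivalent to $\eta_t\log t\to0$. In the remaining case $b_\lambda=1$, the function $f_\lambda$ minimizes almost every $\mathcal V_\lambda(z,\cdot)$, and no further condition on the steps is needed.
3. Suppose that $V(y,\cdot)$ is differentiable and $\partial\mathcal V_\lambda(z,f_\lambda)$ is not almost surely zero. The functional in Definition 2 has gradient $p\,\partial\mathcal V_\lambda(z,f_\lambda)$ at $f_\lambda$, so $b_\lambda=0$. Almost sure convergence is then equivalent to $d_\eta=0$.

We turn to the distribution of a single iterate. Let $H(\nu)=\mathrm{KL}(\nu\,|\,\rho)$ be the relative entropy. For $U\subset\mathcal H_K$, the least entropy needed to drive the recursion into $U$ at time $T$ is
$$I_T(U)=\inf\Big\{\sum_{t<T}H(\nu_t):g_T^{\boldsymbol\nu}\in U\Big\},\qquad\inf\emptyset=\infty .$$
Write $U^\delta=\{f:\operatorname{dist}(f,U)\le\delta\}$, and let $B(f,\delta)$ denote a closed ball.

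**Theorem 2.** *For every $\delta>0$ there are $C_\delta$ and $T_\delta$ such that, for all $T\ge T_\delta$ and all Borel sets $U\subset\mathcal H_K$,*
$$\mathbb P\{f_T\in U\}\le C_\delta\,e^{-I_T(U^\delta)}\qquad\text{and}\qquad\mathbb P\{f_T\in U^\delta\}\ge\tfrac14\,e^{-I_T(U)}.\tag{2.2}$$

No regularity of the step sequence is required. This allows us to describe what happens when convergence fails.

**Corollary 1.** *The learning sequence is relatively compact in $\mathcal H_K$. Almost surely, its set of cluster points equals the deterministic set*
$$\mathcal C=\Big\{f\in\mathcal H_K:\ \sum_T\eta_T\,e^{-I_T(B(f,\delta))}=\infty\ \text{ for all }\delta>0\Big\}.$$

For $\eta_t=\eta_1t^{-\theta}$ with $0<\theta\le1$, Theorem 2 gives a large deviation principle for $f_T$ with speed $1/\eta_T$. This is Theorem 3 in Section 4.1.

We illustrate the results with the absolute loss $V(y,s)=|y-s|$. By Proposition 1(a), all step sizes satisfying (1.2) are stable for this loss.

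**Example 1.** Let $\mathcal H_K$ be dense in $C(X)$, as for a Gaussian kernel on a compact Euclidean set, and let the marginal $\rho_X$ have no atoms. Suppose that $y=f^*(x)$ almost surely, where $f^*=\int_X\psi(x)K_x\,d\rho_X$ and $\|\psi\|_{L^\infty(\rho_X)}=1$. For $0<\lambda\le1$ we have $f_\lambda=f^*$ and $b_\lambda=1-\lambda$. Hence
$$\|f_t-f^*\|\to0\ \text{ almost surely}\quad\Longleftrightarrow\quad d_\eta+\lambda\le1 .$$
With the steps of Proposition 2(c), raising $\lambda$ past $1-p$ destroys almost sure convergence, although the target does not change.

**Example 2.** Let $K\equiv1$, so that $\mathcal H_K=\mathbb R$. Let $y$ take each of the values $\pm1/\lambda$ with probability $q\in(0,1/2)$, and the value $0$ otherwise. Then $f_\lambda=0$ and $b_\lambda=(1-2q)/(2-2q)$. For $0\le u<1/\lambda$, let $\beta(u)$ be the positive root of
$$qe^\beta+(1-q)e^{-\beta}=e^{\lambda u\beta}.$$
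If $\eta_t=\eta_1t^{-\theta}$ with $0<\theta<1$, then for $0<\varepsilon<1/\lambda$,
$$\lim_{T\to\infty}\eta_T\log\mathbb P\{|f_T|\ge\varepsilon\}=-\int_0^\varepsilon\beta(u)\,du.\tag{2.3}$$
As $\varepsilon\to0$, the integral is asymptotic to $\varepsilon\log((1-q)/q)$. A sub-Gaussian bound on the error gives only an exponent of order $\varepsilon^2$.

The examples are verified in Section 4.

### 2.3 Related work

The closest results for (1.1) are those of [18] and, for classification, of Ying and Zhou [21]. Under square summability, the differentiability assumption of [18] can be removed by the Robbins–Siegmund theorem [19]. For smooth losses with positive gradient variance, Lei and Zhou [15] showed that (1.2) characterizes convergence in expectation of online mirror descent. Their almost sure result uses square summability.

The best general sufficient condition we know for bounded noise is $\sum_te^{-c/\eta_t}<\infty$ for all $c>0$. See Benaïm [2], Kushner and Yin [14], and, for differential inclusions, Benaïm, Hofbauer and Sorin [3]. Our light sets are modelled on this condition, and the use of windows in the time $\tau_t$ comes from the same literature. The threshold $\eta_t\log t\to0$ for regular steps is classical, as is the use of large deviations to study almost sure convergence; see Korostelev [13], Leonov [16], and Dupuis and Kushner [8]. We do not claim that threshold as new. Nguyen et al. [17] recently obtained sharp polynomial step exponents under moment conditions, for Lipschitz drifts and nonincreasing steps. Wang, Chong and Kulkarni [20] give necessary and sufficient conditions in Hilbert space, expressed through the realized noise sequence.

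Theorem 1 differs from these results in being a deterministic criterion that is exact for each problem and each step sequence. Its threshold $b_\lambda$ is a variant of the breakdown and exact fit points of robust statistics [7]. To our knowledge, the connection between that notion and step sizes is new.

For error probabilities, Harvey et al. [11] prove high probability bounds for nonsmooth strongly convex problems. Bajović, Jakovetić and Kar [1] study the last iterate in finite dimension with steps of order $1/t$. They obtain a large deviation upper bound for smooth strongly convex objectives, and a full principle for quadratic ones. Hult et al. [12] prove a principle for paths over bounded time intervals, with Lipschitz updates in finite dimension and regularly decaying steps. The papers [1, 12] allow noise models that we do not consider. In our setting, Theorems 2 and 3 give both bounds for the last iterate, with discontinuous updates and in infinite dimension.

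The conditioning argument in the upper bound of Theorem 2 is due to Csiszár [5]. Entropy as a control cost is the viewpoint of [9], and the rate function in Section 4 is a quasi-potential in the sense of Freidlin and Wentzell [10]. We keep $\lambda$ fixed throughout and do not address the generalization rates obtained in [18] by letting $\lambda$ depend on $T$.

## 3 Proofs of Theorems 1 and 2

Fix $R\ge\max\{1,\sqrt{2V_0/\lambda}\}$ such that all driven sequences stay in $B_R=B(0,R)$. Since $Q_\rho(f_\lambda)\le Q_\rho(0)\le V_0$, we also have $f_\lambda\in B_R$. Put
$$\Lambda=L(\kappa(R+1)),\qquad G=\kappa\Lambda+\lambda(R+1).$$
On $B_{R+1}$, each $\mathcal V_\lambda(z,\cdot)$ is $G$-Lipschitz and $\|\partial\mathcal V_\lambda(z,\cdot)\|\le G$. In particular,
$$\|g_t^{\boldsymbol\nu}-g_j^{\boldsymbol\nu}\|\le G|\tau_t-\tau_j|.\tag{3.1}$$
The letter $C$, without a subscript, denotes constants depending only on $\lambda$, $R$ and $G$.

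Convexity of the loss gives, for all $f,g\in\mathcal H_K$,
$$\langle\partial\mathcal V_\lambda(z,f),f-g\rangle\ge\mathcal V_\lambda(z,f)-\mathcal V_\lambda(z,g)+\frac\lambda2\|f-g\|^2.\tag{3.2}$$
Define
$$\Delta_z(f)=\mathcal V_\lambda(z,f)-\mathcal V_\lambda(z,f_\lambda),\qquad\Delta(f)=\int_Z\Delta_z(f)\,d\rho(z)\ge0.$$
On $B_R$ these functions are $G$-Lipschitz and bounded in absolute value by $2RG$. Expanding the square and using (3.2), we get for every $g\in\mathcal H_K$
$$\|f_{t+1}-g\|^2\le(1-\lambda\eta_t)\|f_t-g\|^2-2\eta_t\big(\Delta_{z_t}(f_t)-\Delta_{z_t}(g)\big)+G^2\eta_t^2.\tag{3.3}$$

We first show that the noise on a light set is negligible.

**Lemma 1.** *If $S$ is light and $h>0$, then almost surely*
$$M_k:=\sum_{t\in S\cap N(kh,h)}\eta_t\big(\Delta_{z_t}(f_t)-\Delta(f_t)\big)\longrightarrow0\qquad(k\to\infty).$$

*Proof.* If $S\cap N(kh,h)$ is empty, then $M_k=0$. Otherwise let $j_k$ be an index of a largest step in this set. The summands are martingale differences bounded by $4RG\eta_t$. For large $k$, the squares of the steps involved sum to at most $2h\eta_{j_k}$. The Azuma–Hoeffding inequality gives
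$$\mathbb P\{|M_k|\ge\varepsilon\}\le2\exp\Big(-\frac{\varepsilon^2}{64R^2G^2h\,\eta_{j_k}}\Big).$$
The $j_k$ are distinct elements of $S$, so these bounds are summable. The Borel–Cantelli lemma completes the proof. □

**Proof of Theorem 1.** *Sufficiency.* Write $b=b_\lambda$ and suppose $d_\eta\le b$. Fix $0<h<1/\lambda$. Choose a light set $S$ whose complement $A$ has $\operatorname{dens}(A)<b+h$.

By Definition 2, there is a set $Z_0$ of full measure such that $(1-b)\Delta(f)+b\Delta_z(f)\ge0$ for all $z\in Z_0$ and all $f$. Almost surely, every $z_t$ belongs to $Z_0$. On $B_R$, the function $\underline\Delta=\inf_{z\in Z_0}\Delta_z$ is $G$-Lipschitz and satisfies $0\le\Delta-\underline\Delta\le4RG$. Consequently, for $0\le p\le b+h$,
$$(1-p)\Delta+p\underline\Delta=(1-b)\Delta+b\underline\Delta-(p-b)(\Delta-\underline\Delta)\ge-4RGh\quad\text{on }B_R.\tag{3.4}$$

Let $N_k=N(kh,h)$, $t_k=\min N_k$ and $p_k=m(A\cap N_k)/m(N_k)$. For large $k$ we have $h/2\le m(N_k)\le2h$, $p_k\le b+h$, and $\eta_t\le h$ on $N_k$. For $t\in A$ we use $\Delta_{z_t}(f_t)\ge\underline\Delta(f_t)$. For $t\in S$ we use the definition of $M_k$. Replacing $f_t$ by $f_{t_k}$ with the help of (3.1), and then applying (3.4), we obtain
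$$\sum_{t\in N_k}\eta_t\Delta_{z_t}(f_t)\ge M_k+m(N_k)\Big[(1-p_k)\Delta(f_{t_k})+p_k\underline\Delta(f_{t_k})-G^2h\Big]\ge M_k-Ch^2.$$

Put $r_t=\|f_t-f_\lambda\|^2$. For $t\in N_k$ we have $r_t\ge r_{t_k}-4RGh$. Summing (3.3) with $g=f_\lambda$ over $N_k$ therefore yields
$$r_{t_{k+1}}\le(1-\lambda h/2)\,r_{t_k}+Ch^2+2|M_k|.$$
By Lemma 1, $\limsup_kr_{t_k}\le2Ch/\lambda$ almost surely. Hence $\limsup_tr_t\le(2C/\lambda+4RG)h$ almost surely. Letting $h\to0$ along a sequence proves convergence.

*Necessity.* Suppose $d_\eta>b$, and fix $p\in(b,d_\eta)$. For a set of $z$ of positive measure, the continuous function $(1-p)\Delta+p\Delta_z$ takes a negative value. It then does so on a fixed countable dense subset of $\mathcal H_K$. Hence there are $g\in\mathcal H_K$, $\gamma>0$ and a Borel set $E\subset Z$ with $\rho(E)>0$ such that
$$(1-p)\Delta(g)+p\Delta_z(g)\le-\gamma\qquad\text{for all }z\in E.\tag{3.5}$$
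We have $\rho(E)<1$, since the left side has mean $\Delta(g)\ge0$.

Apply Proposition 2(a) with $c=\log(1/\rho(E))$. It gives $h>0$ such that $\sum_k\rho(E)^{n_k}=\infty$, where $n_k=n_k(p,h)$. For large $k$, choose $A_k\subset N_k=N(kh,h)$ with $n_k$ elements and mass at least $ph$. Since $n_k$ is minimal and $\eta_t\to0$, we have $m(A_k)\to ph$ and $m(N_k\setminus A_k)\to(1-p)h$. Consider the events
$$F_k=\{z_t\in E\text{ for all }t\in A_k\}\cap\Big\{\sum_{t\in N_k\setminus A_k}\eta_t\big(\Delta_{z_t}(g)-\Delta(g)\big)\le\frac{\gamma h}2\Big\}.$$

The function $z\mapsto\Delta_z(g)$ is bounded and $\sum_{t\in N_k}\eta_t^2\to0$. By Chebyshev's inequality, the second event in this intersection has probability tending to one. It is independent of the first, so $\mathbb P(F_k)\ge\frac12\rho(E)^{n_k}$ for large $k$. The $F_k$ are independent, and hence almost surely infinitely many of them occur. By (3.5),
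$$\liminf_{k\to\infty}\sum_{t\in N_k}\eta_t\Delta_{z_t}(g)\le-\frac{\gamma h}2\qquad\text{almost surely}.\tag{3.6}$$

On the other hand, with $t_k=\min N_k$, inequality (3.3) gives
$$2\sum_{t\in N_k}\eta_t\Delta_{z_t}(g)\ge\|f_{t_{k+1}}-g\|^2-\|f_{t_k}-g\|^2-\sum_{t\in N_k}\eta_t\big(2G\|f_t-f_\lambda\|+G^2\eta_t\big).$$
On the event $\{f_t\to f_\lambda\}$ the right side tends to zero. By (3.6), this event has probability zero.

It remains to exclude other limits. Taking expectations in (3.3) with $g=f_\lambda$ gives $\mathbb Er_{t+1}\le(1-\lambda\eta_t)\mathbb Er_t+G^2\eta_t^2$. By (1.2), $\mathbb Er_t\to0$. A subsequence of $(f_t)$ therefore converges to $f_\lambda$ almost surely, so no other limit is possible. □

For a nonsmooth loss, a single update can be discontinuous in $f_t$. The next lemma shows that the final iterate is nevertheless determined, to any given accuracy, by a fixed number of linear statistics of the driving sequence.

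**Lemma 2.** *Let $\delta>0$. For every sufficiently small $h>0$ there are integers $n$ and $T_0$ and a finite Borel partition $Z_1,\dots,Z_J$ of $Z$ with the following property. For $T\ge T_0$, put $N_{T,k}=N(\tau_T-kh,h)$ and*
$$\Phi_T(\boldsymbol\nu)=\Big(\sum_{t\in N_{T,k}}\eta_t\,\nu_t(Z_i)\Big)_{1\le k\le n,\ 1\le i\le J}.$$
*Then $h/2\le m(N_{T,k})\le2h$ for $1\le k\le n$, and for all $\boldsymbol\nu,\boldsymbol\nu'$,*
$$|\Phi_T(\boldsymbol\nu)-\Phi_T(\boldsymbol\nu')|_1\le h^2\quad\Longrightarrow\quad\|g_T^{\boldsymbol\nu}-g_T^{\boldsymbol\nu'}\|\le\delta.$$

*Proof.* Let $h<1/\lambda$. The functions $V(y,\cdot)$ are uniformly bounded and uniformly Lipschitz on $[-\kappa R,\kappa R]$. Partition $Y$ according to their rounded values on a fine grid of this interval. Partition the compact space $X$ into finitely many Borel sets on which $K_x$ has small oscillation. Taking products, we obtain nonempty Borel cells $Z_i$ and points $\zeta_i\in Z_i$ with
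$$|\mathcal V_\lambda(z,f)-\mathcal V_\lambda(\zeta_i,f)|\le h\qquad(z\in Z_i,\ f\in B_R).\tag{3.7}$$
Given $n$, choose $T_0$ so that for $T\ge T_0$ the $n$ windows have masses in $[h/2,2h]$ and contain only steps $\eta_t\le h$.

Let $g_t,g_t'$ be the two driven sequences. Put $u_t=\|g_t-g_t'\|^2$ and $\phi_t(z)=\mathcal V_\lambda(z,g_t)-\mathcal V_\lambda(z,g_t')$. Integrate (3.2) for the pair $(g_t,g_t')$ against $\nu_t$, and for the pair $(g_t',g_t)$ against $\nu_t'$. Adding the results and expanding $u_{t+1}$ gives
$$u_{t+1}\le(1-2\lambda\eta_t)u_t-2\eta_t\int_Z\phi_t\,d(\nu_t-\nu_t')+4G^2\eta_t^2.\tag{3.8}$$

Let $t_k=\min N_{T,k}$ and $t_0=T$. For $t\in N_{T,k}$ and $z\in Z_i$, (3.1) and (3.7) imply $|\phi_t(z)-\phi_{t_k}(\zeta_i)|\le2(G^2+1)h$. Also $|\phi_{t_k}(\zeta_i)|\le2RG$. Hence
$$\Big|\sum_{t\in N_{T,k}}\eta_t\int_Z\phi_t\,d(\nu_t-\nu_t')\Big|\le2RG\,|\Phi_T(\boldsymbol\nu)-\Phi_T(\boldsymbol\nu')|_1+8(G^2+1)h^2\le Ch^2.$$
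On this window $u_t\ge u_{t_k}-8RGh$. Summing (3.8) over it yields $u_{t_{k-1}}\le(1-\lambda h)u_{t_k}+Ch^2$. Therefore
$$u_T\le4R^2(1-\lambda h)^n+Ch/\lambda.$$
If $Ch/\lambda\le\delta^2/2$, we can choose $n$ so that the right side is at most $\delta^2$. □

We use three standard facts about relative entropy (see [5, 9]). First, $H$ is convex. Second, if a probability measure $P'$ on $Z^{T-1}$ has marginals $\nu_t$, and $P=\rho^{\otimes(T-1)}$, then
$$\sum_{t<T}H(\nu_t)\le\mathrm{KL}(P'\,|\,P),\tag{3.9}$$
with equality when $P'$ is a product measure. Third, for every event $E$,
$$P'(E)\log\frac1{P(E)}\le\mathrm{KL}(P'\,|\,P)+\log2.\tag{3.10}$$

**Proof of Theorem 2.** Apply Lemma 2. For a sample $\mathbf z$, write $\Phi_T(\mathbf z)$ for the statistic of the sequence $(\delta_{z_t})$. Partition $[0,2h]^{nJ}$ into finitely many boxes of $\ell^1$-diameter at most $h^2$, and let $C_\delta$ be their number. It does not depend on $T$.

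*Upper bound.* We may assume $\mathbb P\{f_T\in U\}>0$. For some box $D$, the event $E=\{f_T\in U,\ \Phi_T(\mathbf z)\in D\}$ has probability at least $\mathbb P\{f_T\in U\}/C_\delta$. Let $\nu_t$, $t<T$, be the marginals of $P(\cdot\,|E)$. By (3.9), $\sum_{t<T}H(\nu_t)\le-\log P(E)$.

By linearity, $\Phi_T(\boldsymbol\nu)=\mathbb E[\Phi_T(\mathbf z)\,|\,E]$, and this vector lies in the closure of $D$. Comparing $\boldsymbol\nu$ with any sample in $E$, Lemma 2 shows that $g_T^{\boldsymbol\nu}\in U^\delta$. Thus $I_T(U^\delta)\le-\log P(E)$, which proves the first inequality in (2.2).

*Lower bound.* Let $\boldsymbol\nu$ satisfy $g_T^{\boldsymbol\nu}\in U$ and $\sum_{t<T}H(\nu_t)<\infty$. Put
$$\epsilon=\min\{1/2,\ h/(8n)\},\qquad\nu_t'=(1-\epsilon)\nu_t+\epsilon\rho,\qquad P'=\bigotimes_{t<T}\nu_t'.$$
Then $|\Phi_T(\boldsymbol\nu')-\Phi_T(\boldsymbol\nu)|_1\le4nh\epsilon\le h^2/2$.

Under $P'$, the vector $\Phi_T(\mathbf z)$ has mean $\Phi_T(\boldsymbol\nu')$. Each of its $nJ$ coordinates has variance at most $2h\sup\{\eta_t:\tau_t\ge\tau_T-nh\}$, which tends to zero. By Chebyshev's inequality, there is $T_\delta\ge T_0$, independent of $\boldsymbol\nu$ and $U$, such that for $T\ge T_\delta$
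$$P'\big\{|\Phi_T(\mathbf z)-\Phi_T(\boldsymbol\nu')|_1\le h^2/2\big\}\ge1-\epsilon.$$
Lemma 2 now gives $P'\{f_T\in U^\delta\}\ge1-\epsilon$. By convexity, $\mathrm{KL}(P'|P)\le(1-\epsilon)\sum_{t<T}H(\nu_t)$. Inequality (3.10) therefore yields
$$(1-\epsilon)\log\frac1{\mathbb P\{f_T\in U^\delta\}}\le(1-\epsilon)\sum_{t<T}H(\nu_t)+\log2.$$
Divide by $1-\epsilon\ge1/2$ and take the infimum over $\boldsymbol\nu$. □

**Proof of Corollary 1.** Let $\mathcal K$ be the closed convex hull of the compact set $\{vK_x:x\in X,\ |v|\le\Lambda/\lambda\}$. It is compact by Mazur's theorem. Recursion (2.1) has the form $g_{t+1}=(1-\lambda\eta_t)g_t+\lambda\eta_tk_t$ with $k_t\in\mathcal K$. Once $\lambda\eta_t\le1$, it follows that $\operatorname{dist}(g_{t+1},\mathcal K)\le(1-\lambda\eta_t)\operatorname{dist}(g_t,\mathcal K)$. Hence
$$\sup_{\boldsymbol\nu}\operatorname{dist}(g_T^{\boldsymbol\nu},\mathcal K)\to0,\tag{3.11}$$
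which proves relative compactness. By Theorem 2,
$$f\in\mathcal C\quad\Longleftrightarrow\quad\sum_T\eta_T\,\mathbb P\{f_T\in B(f,\delta)\}=\infty\ \text{ for all }\delta>0.$$

Let $f\notin\mathcal C$. For some $\delta>0$, the set $\{t:f_t\in B(f,2\delta)\}$ has finite mass almost surely. If $f_T\in B(f,\delta)$, then by (3.1) this set contains $N(\tau_T,\delta/G)$, whose mass is at least $\delta/G$. So almost surely $B(f,\delta)$ is visited only finitely often. The interiors of countably many such balls cover the complement of $\mathcal C$. Thus, almost surely, all cluster points lie in $\mathcal C$.

Now let $f\in\mathcal C$ and $\delta>0$, and use the boxes from the preceding proof. Let $E_T$ be the event that $\Phi_T(\mathbf z)$ shares a box with the statistic of some sample whose $T$-th iterate lies in $B(f,\delta)$. For large $T$, Lemma 2 gives
$$\{f_T\in B(f,\delta)\}\subset E_T\subset\{f_T\in B(f,2\delta)\}.$$
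Moreover, $E_T$ depends only on the examples with $\tau_T-nh\le\tau_t<\tau_T$.

For large $j$, choose $T_j\in N(jnh,nh)$ maximizing $\mathbb P(E_T)$. These windows have bounded mass, so $\sum_j\mathbb P(E_{T_j})=\infty$. The events with even $j$ are independent, and so are those with odd $j$. Hence almost surely infinitely many of them occur. Apply this for $\delta=1,1/2,1/3,\dots$ and for $f$ in a countable dense subset of $\mathcal C$. Since the cluster set is closed, it almost surely contains $\mathcal C$. □

## 4 Error rates

In this section we compute the limit of $\eta_TI_T$ for regularly decaying steps, and then verify the examples.

### 4.1 Exact exponential rates in the RKHS norm

Assume that
$$\frac1{\eta_{t+1}}-\frac1{\eta_t}\longrightarrow a\in[0,\infty).\tag{4.1}$$
For $\eta_t=\eta_1t^{-\theta}$, this holds with $a=0$ if $0<\theta<1$, and with $a=1/\eta_1$ if $\theta=1$.

We use the following classical fact [4, Theorem 3.1]. If $Q$ is a finite continuous convex function on a Hilbert space, then from every initial point there is a unique Lipschitz curve satisfying $-\dot g(s)\in\partial Q(g(s))$ for almost every $s\ge0$. Here $\partial Q$ is the subdifferential.

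A *control* is a right-continuous step function $\omega$ from $(-\infty,0)$ to the probability measures on $Z$, with finitely many jumps, that equals $\rho$ near $-\infty$. Its *path* $g^\omega$ is the Lipschitz curve on $(-\infty,0]$ that equals $f_\lambda$ near $-\infty$ and solves $-\dot g(s)\in\partial Q_{\omega(s)}(g(s))$ almost everywhere. Define its cost and the rate function by
$$\mathcal J_a(\omega)=\int_{-\infty}^0e^{as}H(\omega(s))\,ds,\qquad W_a(f)=\sup_{\delta>0}\ \inf\{\mathcal J_a(\omega):\|g^\omega(0)-f\|<\delta\}.$$
By construction, $W_a$ is lower semicontinuous and $W_a(g^\omega(0))\le\mathcal J_a(\omega)$.

**Theorem 3.** *Assume (4.1). The function $W_a$ has compact sublevel sets and vanishes only at $f_\lambda$. For every closed set $F$ and every open set $O$ in $\mathcal H_K$,*
$$\limsup_{T\to\infty}\eta_T\log\mathbb P\{f_T\in F\}\le-\inf_FW_a,\qquad\liminf_{T\to\infty}\eta_T\log\mathbb P\{f_T\in O\}\ge-\inf_OW_a.$$
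*In particular, for all but countably many $\varepsilon>0$,*
$$\lim_{T\to\infty}\eta_T\log\mathbb P\{\|f_T-f_\lambda\|\ge\varepsilon\}=-\inf_{\|f-f_\lambda\|\ge\varepsilon}W_a(f)\in[-\infty,0).\tag{4.2}$$
*If $a<2\lambda$, then $(2\lambda-a)\|f-f_\lambda\|^2\le2\kappa^2\Lambda^2W_a(f)$ whenever $W_a(f)$ is finite.*

Along any path,
$$\tfrac12\tfrac d{ds}\|g\|^2\le Q_{\omega(s)}(0)-Q_{\omega(s)}(g)\le V_0-\tfrac\lambda2\|g\|^2.$$
Since $\|f_\lambda\|^2\le2V_0/\lambda$, paths stay in $B_R$, and so they have speed at most $G$. We first show that driven sequences approximate them.

**Lemma 3.** *For a control $\omega$ and a time $T$, put $\nu_t=\omega(\tau_t-\tau_T)$ for $t<T$. For each fixed $n$, we have $\|g_T^{\boldsymbol\nu}-g^\omega(0)\|\to0$ as $T\to\infty$, uniformly over controls with at most $n$ jumps.*

*Proof.* Let $\tilde g$ interpolate the values $\tilde g(\tau_t-\tau_T)=g_t^{\boldsymbol\nu}$ linearly, and put $v=\|\tilde g-g^\omega\|^2$. Suppose that $\omega$ is constant on $[\tau_t-\tau_T,\tau_{t+1}-\tau_T)$. On this interval, $-\dot{\tilde g}$ is a subgradient of $Q_{\nu_t}$ at $g_t^{\boldsymbol\nu}$, and $-\dot g^\omega$ is a subgradient of the same function at $g^\omega$. Strong convexity and the bound $\|\tilde g-g_t^{\boldsymbol\nu}\|\le G\eta_t$ give
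$$\dot v\le-2\lambda\|g_t^{\boldsymbol\nu}-g^\omega\|^2+4G^2\eta_t\le-2\lambda v+C\eta_t$$
almost everywhere. On the at most $n$ remaining intervals, $\dot v\le-2\lambda v+C$. Integrating over $[-\tau_T/2,0]$, we get
$$v(0)\le4R^2e^{-\lambda\tau_T}+C(n+1)\sup\{\eta_t:\tau_{t+1}\ge\tau_T/2\}.$$
The right side tends to zero. □

**Proof of Theorem 3.** *Properties of $W_a$.* By Lemma 3 and (3.11), every endpoint $g^\omega(0)$ lies in the compact set $\mathcal K$. So $W_a=\infty$ outside $\mathcal K$, and its sublevel sets are compact. The constant control gives $W_a(f_\lambda)=0$.

Let $r(s)=\|g^\omega(s)-f_\lambda\|$, and let $|\cdot|_{\rm var}$ be the total variation norm. Strong convexity of $Q_{\omega(s)}$ and the bound $\Delta(f)\ge\frac\lambda2\|f-f_\lambda\|^2$ give
$$r\dot r\le-\int_Z\Delta_z(g^\omega(s))\,d\omega(s)(z)-\frac\lambda2r^2\le-\lambda r^2+\kappa\Lambda r\,|\omega(s)-\rho|_{\rm var}$$
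almost everywhere. By Pinsker's inequality, $|\nu-\rho|_{\rm var}\le\sqrt{2H(\nu)}$. Hence
$$r(0)\le\kappa\Lambda\int_{-\infty}^0e^{\lambda s}\min\big\{2,\sqrt{2H(\omega(s))}\big\}\,ds.\tag{4.3}$$
For every $\ell>0$, the right side is at most $\kappa\Lambda\big(2e^{-\lambda\ell}/\lambda+\sqrt{2\ell e^{a\ell}\mathcal J_a(\omega)}\big)$. Thus $W_a(f)=0$ forces $f=f_\lambda$. For $a<2\lambda$, the Cauchy–Schwarz inequality in (4.3) gives the stated quadratic bound.

*Comparison of the weights.* By (4.1), $\log(\eta_t/\eta_{t+1})=(a+o(1))\eta_t$. Therefore, for each fixed $\ell$,
$$\eta_te^{a(\tau_t-\tau_T)}=(1+o(1))\,\eta_T\quad\text{uniformly for }\tau_T-\ell\le\tau_t\le\tau_T.\tag{4.4}$$

*Open sets.* Let $\omega$ be a control of finite cost with $f=g^\omega(0)\in O$. Choose $\delta$ with $B(f,2\delta)\subset O$, and define $\boldsymbol\nu$ as in Lemma 3. Then $g_T^{\boldsymbol\nu}\in B(f,\delta)$ for large $T$. By (4.4) and convergence of Riemann sums, $\eta_T\sum_{t<T}H(\nu_t)\to\mathcal J_a(\omega)$. Theorem 2 gives
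$$\liminf_T\eta_T\log\mathbb P\{f_T\in O\}\ge-\mathcal J_a(\omega).$$
Since $O$ is open, the infimum of $\mathcal J_a(\omega)$ over such controls is $\inf_OW_a$.

*Closed sets.* Fix $\delta>0$ and apply Lemma 2 with some $h\le\delta$. Given $\boldsymbol\nu$ with $g_T^{\boldsymbol\nu}\in F^\delta$, average it over the windows:
$$\bar\nu_k=\frac1{m(N_{T,k})}\sum_{t\in N_{T,k}}\eta_t\nu_t,\qquad1\le k\le n.$$
Let $\omega$ equal $\bar\nu_k$ on $[-kh,-(k-1)h)$, and $\rho$ before $-nh$. The sequence $(\omega(\tau_t-\tau_T))_{t<T}$ has the same statistic $\Phi_T$ as $\boldsymbol\nu$. By Lemmas 2 and 3, $g^\omega(0)\in F^{3\delta}$ for all large $T$, uniformly in $\boldsymbol\nu$. Convexity of $H$ and (4.4) give
$$\inf_{F^{3\delta}}W_a\le\mathcal J_a(\omega)\le e^{ah}\sum_{k=1}^n\frac h{m(N_{T,k})}\sum_{t\in N_{T,k}}\eta_te^{a(\tau_t-\tau_T)}H(\nu_t)\le(1+o(1))\,e^{a\delta}\eta_T\sum_{t<T}H(\nu_t),$$
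where the $o(1)$ term does not depend on $\boldsymbol\nu$. Take the infimum over $\boldsymbol\nu$ and apply Theorem 2. This gives
$$\limsup_T\eta_T\log\mathbb P\{f_T\in F\}\le-e^{-a\delta}\inf_{F^{3\delta}}W_a.$$
Since $W_a$ has compact sublevel sets, $\inf_{F^{3\delta}}W_a\to\inf_FW_a$ as $\delta\to0$ (see [6, Lemma 4.1.6]). This proves the upper bound.

Finally, the infimum in (4.2) is positive by compactness of the sublevel sets, and it is nondecreasing in $\varepsilon$. The two bounds agree wherever it is right-continuous. This excludes at most countably many $\varepsilon$. □

### 4.2 Example 1: least absolute deviation regression

**Proof of Example 1.** For $u\in\mathcal H_K$ we have $\langle f^*,u\rangle=\int\psi u\,d\rho_X$. Let $z=(x,f^*(x))$. The one-sided derivative of $(1-p)Q_\rho+p\mathcal V_\lambda(z,\cdot)$ at $f^*$ in the direction $u$ is
$$D(u)=(1-p)\int_X|u|\,d\rho_X+p|u(x)|+\lambda\int_X\psi u\,d\rho_X.$$
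If $\lambda\le1-p$, then $D\ge0$, so $f^*$ is the minimizer. Taking $p=0$ gives $f_\lambda=f^*$, and taking $p=1-\lambda$ gives $b_\lambda\ge1-\lambda$.

If $\lambda>1-p$, the set $A=\{\lambda|\psi|>1-p\}$ has positive measure. Since $\rho_X(\{x\})=0$, the formula for $D$ takes a negative value at $u=-\operatorname{sign}(\psi)\mathbf 1_{A\setminus\{x\}}$. This formula is continuous on $L^1(\rho_X+\delta_x)$, and $\mathcal H_K$ is dense in that space. So $D(u)<0$ for some $u\in\mathcal H_K$. This holds for every $x$, and hence $b_\lambda=1-\lambda$. Theorem 1 gives the stated equivalence. □

### 4.3 Example 2: online estimation of a median

**Proof of Example 2.** We have $\partial Q_\rho(0)=[-(1-2q),1-2q]$, so $f_\lambda=0$. The examples $y=\pm1/\lambda$ have gradients $\mp1$ at zero, and the loss of the example $y=0$ is minimized there. The condition in Definition 2 is therefore $p\le(1-p)(1-2q)$. This gives the value of $b_\lambda$.

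Let $\xi=1$ if $y=1/\lambda$, and $\xi=-1$ otherwise. For $0\le u<1/\lambda$, the function
$$\Psi(u,\beta)=\log\int e^{\beta\xi}\,d\rho-\lambda u\beta$$
is strictly convex in $\beta$. It vanishes with negative slope at $\beta=0$ and tends to infinity as $\beta\to\infty$. Thus $\beta(u)$ is well defined and continuous, and so is $v(u)=\partial_\beta\Psi(u,\beta(u))>0$. Put $\Gamma(u)=\int_0^u\beta$.

Consider a control of finite cost and its path $g$. Since $|\dot g+\lambda g|\le1$ and $g=0$ near $-\infty$, we have $|g|<1/\lambda$. Where $g>0$, the path satisfies $\dot g=\int\xi\,d\omega(s)-\lambda g$. The entropy inequality $H(\nu)\ge\beta\int\xi\,d\nu-\log\int e^{\beta\xi}d\rho$, applied with $\beta=\beta(g)$, gives $H(\omega(s))\ge\beta(g)\dot g$. By symmetry, $H(\omega(s))\ge\frac d{ds}\Gamma(|g|)$ almost everywhere. Hence $\mathcal J_0(\omega)\ge\Gamma(|g(0)|)$, and so
$$\inf_{|f|\ge\varepsilon}W_0(f)\ge\Gamma(\varepsilon).$$

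Conversely, fix $0<u<1/\lambda$ and a partition $0=u_0<\dots<u_n=u$. Let $\nu_j$ have density proportional to $e^{\beta(u_j)\xi}$ with respect to $\rho$. Then $H(\nu_j)=\beta(u_j)v(u_j)$. Starting from $u_j$ under $\nu_j$, the path has velocity $v(u_j)-\lambda(g-u_j)$. The function $v$ has a positive lower bound on $[0,u]$. So, as the mesh tends to zero, the path reaches $u_{j+1}$ in time $(1+o(1))(u_{j+1}-u_j)/v(u_j)$, uniformly in $j$.

Concatenating these pieces gives a control with endpoint $u$ and cost $(1+o(1))\sum_j\beta(u_j)(u_{j+1}-u_j)$. Hence $W_0(u)\le\Gamma(u)$. Letting $u\downarrow\varepsilon$ gives $\inf_{|f|>\varepsilon}W_0(f)\le\Gamma(\varepsilon)$. Theorem 3 now yields (2.3). □

## Appendix

It remains to prove the two propositions of Section 2.1.

**Proof of Proposition 1.** Write $f^+=f-\eta\,\partial\mathcal V_\lambda(z,f)$. If this map preserves a closed ball for every $z$, then so does its average against any probability measure. It therefore suffices to study single examples.

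Let $R\ge R_0$ and $A_R=\sup_{1\le r\le\kappa R}L(r)/r$, so that $L(1)\le A_R\le L(\kappa R)$. For $\|f\|\le R$, put $s=f(x)$, $v=V_2'(y,s)$ and $w=vs+V_0$. Convexity gives $vs\ge V(y,s)-V(y,0)\ge-V_0$, so $w\ge0$. If $|s|\le1$, then $v^2\le A_RL(1)$. Otherwise $v^2\le A_R|vs|\le A_R(w+V_0)$. In both cases
$$v^2\le A_R\big(L(1)+w+V_0\big).$$
If $\eta\kappa^2A_R\le2(1-\eta\lambda)$, it follows that
$$\begin{aligned}\|f^+\|^2&\le(1-\eta\lambda)^2\|f\|^2-2\eta(1-\eta\lambda)(w-V_0)+\eta^2\kappa^2v^2\\&\le(1-\eta\lambda)R^2+\eta\big(4V_0+2L(1)\big)\le R^2.\end{aligned}$$
Taking $R=R_0$ proves (b).

In case (a), $\sup_RA_R<\infty$. Since $\eta_t\to0$, there is $t_0$ such that every ball $B(0,R)$ with $R\ge R_0$ is preserved by all steps $t\ge t_0$. Up to time $t_0$ the driven sequences are uniformly bounded, because
$$\|g_{t+1}\|\le(1+\eta_t\lambda)\|g_t\|+\eta_t\kappa L(\kappa\|g_t\|).$$
This proves (a).

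For (c) we follow the argument of [18, 21]. Let $\|f\|\le R=2\kappa L(0)/\lambda$. Then $V_2'(y,f(x))=V_2'(y,0)+\mu f(x)$ for some $\mu\in[0,M_1(\lambda)]$. The self-adjoint operator $u\mapsto(1-\eta\lambda)u-\eta\mu\,u(x)K_x$ has spectrum in $[0,1-\eta\lambda]$. Hence $\|f^+\|\le(1-\eta\lambda)R+\eta\kappa L(0)\le R$. □

**Proof of Proposition 2.** (a) For the first assertion, suppose that the series converges for every $h>0$. We show that $d_\eta\le p$.

Let $h_j=2^{-j}$. For fixed $j$ and large $k$, the number $n_k=n_k(p,h_j)$ is finite. Let $A_{j,k}$ consist of the indices of the $n_k$ largest steps in $N(kh_j,h_j)$, and let $S_{j,k}$ be the rest of this window. By minimality of $n_k$, we have $m(A_{j,k})\to ph_j$ as $k\to\infty$. So for large $k$,
$$m(A_{j,k})\le h_j\min\{1,\ p+2^{-j}\}.\tag{A.1}$$
Every $t\in S_{j,k}$ then has $\eta_t\le h_j/n_k$. Since $e^{-ch_j/\eta_t}\le\eta_t$ for large $t$, we obtain for large $k$
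$$\sum_{t\in S_{j,k}}e^{-2ch_j/\eta_t}\le\sum_{t\in S_{j,k}}\eta_te^{-cn_k}\le2h_je^{-cn_k}.$$
We can therefore choose integers $s_1<s_2<\cdots$ such that (A.1) holds whenever $kh_j\ge s_j$, and
$$\sum_{k:\,kh_j\ge s_j}\ \sum_{t\in S_{j,k}}e^{-2ch_j/\eta_t}\le2^{-j}.$$

Let $S$ be the union of the sets $S_{j,k}$ with $s_j\le kh_j<s_{j+1}$. Given $c'>0$, each stage $j$ with $2ch_j\le c'$ contributes at most $2^{-j}$ to $\sum_{t\in S}e^{-c'/\eta_t}$. The earlier stages contain finitely many indices. Hence $S$ is light.

An interval $[s,s+h)$ with $s\ge s_j$ is covered by intervals from stages $j,j+1,\dots$ of total length at most $h+2h_j$. By (A.1),
$$m(N(s,h)\setminus S)\le(p+2^{-j})(h+2h_j).$$
Thus $\operatorname{dens}(\mathbb N\setminus S)\le p$, as required.

For the second assertion, let $p>d_\eta$. Choose a light set $S$ and a number $p'$ with $\operatorname{dens}(\mathbb N\setminus S)<p'<p$. Fix $h>0$. For large $k$, a subset of $N(kh,h)$ of mass at least $ph$ meets $S$ in mass at least $(p-p')h$. So some $t_k\in S\cap N(kh,h)$ has $\eta_{t_k}\ge(p-p')h/n_k(p,h)$. Then $e^{-cn_k(p,h)}\le e^{-c(p-p')h/\eta_{t_k}}$, and the right side is summable in $k$.

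(b) If $\eta_t\log t\to0$, then $\mathbb N$ is light and $d_\eta=0$. Conversely, let the steps be nonincreasing and $d_\eta<1$. Then some light set contains an index $t_k\in N(k,1)$ for every large $k$. For $c>0$ and large $k$, monotonicity gives
$$\sum_{t\in N(k+1,1)}e^{-2c/\eta_t}\le\sum_{t\in N(k+1,1)}\eta_te^{-c/\eta_t}\le2e^{-c/\eta_{t_k}}.$$
So $\sum_te^{-2c/\eta_t}$ converges. Its terms are nonincreasing, hence $te^{-2c/\eta_t}\le1$ for large $t$. This means $\eta_t\log t\le2c$ for large $t$, and $c$ was arbitrary.

(c) These steps satisfy (1.2). Let $A$ be the set of first indices of the cycles. The cycle masses tend to zero, so $m(A\cap N(s,h))\to ph$ for every $h>0$. The complement of $A$ is light, because $\sum_jj\exp\big(-cj/((1-p)u_j)\big)<\infty$ for every $c>0$. Hence $d_\eta\le p$.

Now let $S$ be any set with $\operatorname{dens}(\mathbb N\setminus S)<p$. For large $k$ there is an index $t_k\in A\cap S\cap N(k,1)$. If it begins cycle $j$, then $(j-1)u_j\le\tau_{t_k}<k+1$. For large $k$ this forces $j+1\le k^2$, and so $\eta_{t_k}\ge pu/(2\log k)$. With $c=pu/2$ we obtain $e^{-c/\eta_{t_k}}\ge1/k$. Thus $S$ is not light, and $d_\eta=p$. □
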